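# MIXED H₂/H∞ CONTROL NEAR THE H₂ OPTIMUM VIA SINGULAR MODULI

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, to leading order, the globally optimal cost of mixed H₂/H∞ synthesis when the H∞ bound lies a small amount $\delta$ below the level of the H₂-optimal controller. The plant may be multivariable. We assume that the H₂ problem is regular, that its solution is minimal and not H∞-optimal, and that its gain curve attains its maximum at one simple, nondegenerate peak, at a finite frequency which is not a controller pole. With $k\ge1$ controller modes beyond the plant order, the least increase of the squared H₂ norm is $(\kappa\theta_k+o(1))\delta^{5/2}$, where $\kappa$ is explicit and $\theta_k$ does not depend on the plant. We compute $\theta_k$ for every $k$: it is the first term of the normalized Ramanujan–Chudnovsky series for $1/\pi$ of discriminant $-(4k+3)$. The proof solves a nonconvex rational optimization problem exactly at every degree.

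**Key words.** Mixed H₂/H∞ control, controller order, trade-off curve, rational approximation, Picard–Fuchs equation, complex multiplication.

**AMS subject classifications.** 93B36, 93B50, 41A20, 90C34, 11G15, 33E05

## 1. Introduction

Mixed H₂/H∞ synthesis minimizes the H₂ norm of one closed-loop channel under a bound $\gamma$ on the H∞ norm of another. Apkarian, Noll and Rondepierre [1] compute local solutions of prescribed order. In [1, Section 7.2] they suggest following the solution $K(\gamma)$ from the H∞-optimal controller to the H₂-optimal controller $K_2$, which is reached at a level $\gamma_2$. They also report that local minima obscure the comparison between different orders. This suggests a question. *How does the optimal path leave $K_2$, and what is each additional controller state worth there?*

Much of the earlier work replaces the H₂ norm by an upper bound, from the Riccati approach [3] to the recent landscape analysis [13]. For the true norm, Megretski [11] discovered that the optimal controller can have infinite order. Convex approximations of growing order converge to the optimal value [6, 14]. Malik, Kargin, Hajar and Hassibi [8] characterize the full-information optimum in the frequency domain and test rational approximations of it numerically. These results do not give the optimal true cost at a prescribed order. For H₂ rational approximation without constraints, there are interpolation conditions [12] and lower bounds [2], but optimal values are seldom explicit.

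We answer the question under the hypotheses of Section 2. Let $n_x$ be the plant order and $\gamma=\gamma_2-\delta$. A *mode* means two states, or one state if the gain peaks at frequency zero. At order $n_x$ the squared H₂ norm increases by at least a constant times $\delta^2$. With $k\geq1$ additional modes the optimal increase is asymptotic to $\kappa\theta_k\delta^{5/2}$ as $\delta\to0$, and with unrestricted order to $\kappa\delta^{5/2}$. We obtain a closed formula for $\theta_k$. For instance,

$$\theta_1=\frac{8\pi}{5\sqrt{15}},\qquad \theta_2=\frac{15\pi}{32\sqrt2},\qquad \theta_{40}=\frac{13591409\,\pi}{426880\sqrt{10005}}.$$

So for all these plants, one mode comes asymptotically within 30% of the least possible increase, and two modes within 4.2%. The integers in $\theta_{40}$ are those of the Chudnovsky formula [4], because $4\cdot40+3=163$.

The closest analogue is Zolotarev's use of elliptic functions in uniform rational approximation; see [5]. Our mechanism is different. The optimality conditions define a section of an elliptic surface, and such a section exists only at a special value of the modular function $j$. We borrow Manin's device of applying the Picard–Fuchs operator to a section [9]. The principle that additional algebraic cycles on K3 surfaces lead to complex multiplication goes back to Shioda and Inose [15], although our proof does not use that theory. We know of no earlier occurrence of these values in controller synthesis.

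Section 2 lists the hypotheses. Section 3 introduces a model program which does not involve the plant, and Sections 4 and 5 solve it. The result on controller synthesis is proved in Section 6, and Section 7 gives examples.

## 2. Problem setting

As in [1], consider a real plant

$$\begin{bmatrix}\dot x\\ z_\infty\\ z_2\\ y\end{bmatrix}=\begin{bmatrix}A&B_\infty&B_2&B\\ C_\infty&D_\infty&0&D_{\infty u}\\ C_2&0&0&D_{2u}\\ C&D_{y\infty}&D_{y2}&0\end{bmatrix}\begin{bmatrix}x\\ w_\infty\\ w_2\\ u\end{bmatrix},\qquad x\in\mathbb R^{n_x}.$$

For an internally stabilizing real controller $K$, let $T_2(K)$ and $T_\infty(K)$ be the channels $w_2\to z_2$ and $w_\infty\to z_\infty$. Put $f(K)=\|T_2(K)\|_2^2$ and

$$f_n(\gamma)=\inf\{f(K): K\text{ stabilizing of order}\le n,\ \|T_\infty(K)\|_\infty\le\gamma\},\qquad f_\infty=\inf_nf_n .$$

We write $i=\sqrt{-1}$. Our first hypothesis is the usual regularity of the H₂ problem.

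**(A1)** $(A,B)$ is stabilizable and $(C,A)$ is detectable. For all real $\omega$, the matrices $D_{2u}$ and $\left[\begin{smallmatrix}A-i\omega I&B\\C_2&D_{2u}\end{smallmatrix}\right]$ have full column rank, while $D_{y2}$ and $\left[\begin{smallmatrix}A-i\omega I&B_2\\C&D_{y2}\end{smallmatrix}\right]$ have full row rank.

We recall its consequences [17, Chapters 12 and 14]. The H₂-optimal controller $K_2$ has state matrix $\hat A=A+BF+LC$, where $A+BF$ and $A+LC$ are stable. The stabilizing controllers with finite cost are

$$K=K_2+J_{12}Q(I-J_{22}Q)^{-1}J_{21},\tag{2.1}$$

with $Q$ real rational, stable and strictly proper. The system $J$ has state matrix $\hat A$, and (2.1) has a stabilizing realization of order $n_x+\deg Q$. The blocks $J_{12},J_{21}$ are square and have stable inverses. After constant weights are absorbed into $Q$,

$$f(K)=f(K_2)+\|Q\|_2^2,\qquad T_\infty(K)=T_\infty(K_2)+G_{12}QG_{21},\tag{2.2}$$

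where $G_{12},G_{21}$ are stable and proper.

Let $g(\omega)$ be the largest singular value of $T_\infty(K_2,i\omega)$, and let $\gamma_2=\|T_\infty(K_2)\|_\infty$.

**(A2)** On $[0,\infty]$ the value $\gamma_2$ is attained only at one frequency $\omega_0<\infty$. The largest singular value is simple there, and $\beta:=-g''(\omega_0)/2>0$.

**(A3)** $K_2$ has McMillan degree $n_x$ and no pole at $i\omega_0$. Some stabilizing controller has $\|T_\infty(K)\|_\infty<\gamma_2$.

In particular, $J$ is holomorphic at $i\omega_0$, and $J_{12},J_{21}$ are invertible there.

Choose unit vectors with $T_\infty(K_2,i\omega_0)v_0=\gamma_2u_0$, real if $\omega_0=0$. Put $a=G_{12}(i\omega_0)^Hu_0$ and $b=G_{21}(i\omega_0)v_0$. Both are nonzero, since otherwise $u_0^HT_\infty(K,i\omega_0)v_0=\gamma_2$ for every stabilizing $K$. Let $m=1$ if $\omega_0=0$ and $m=2$ otherwise, and define

$$M=\frac{ab^H}{|a|^2|b|^2},\qquad \kappa=\frac{16\,m}{15\pi\sqrt\beta\,|a|^2|b|^2},\qquad \varepsilon=\sqrt{\delta/\beta}.\tag{2.3}$$

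## 3. The model program

Near the peak, $g(\omega_0+\varepsilon x)\approx\gamma_2-\delta x^2$. To meet the level $\gamma_2-\delta$, a correction must lower the gain by at least $\delta(1-x^2)$, to leading order. This motivates the program

$$\begin{array}{ll}\text{minimize}&\displaystyle\int_{\mathbb R}r(x)^2\,dx\\[2mm] \text{subject to}& r\in\mathcal R_k,\quad r(x)\ge1-x^2\ \text{ for all }x\in\mathbb R.\end{array}\tag{3.1}$$

Here $k\ge1$, and $\mathcal R_k$ consists of the real rational functions $p/q$ with $q>0$ on $\mathbb R$ and $\deg p<\deg q\le2k$. Sections 3–5 do not refer to the plant, and we reuse the letters $x,y,u,v$.

By partial fractions, $r\in\mathcal R_k$ if and only if $r(x)=\operatorname{Re}h(ix)$ for a unique stable, strictly proper $h$ of degree at most $k$, with complex coefficients. For every $h$ in the Hardy space $H^2$ of the right half-plane,

$$\int|h(ix)|^2dx=2\int(\operatorname{Re}h(ix))^2dx.\tag{3.2}$$

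Poles of rational matrices are always counted with McMillan multiplicity.

**LEMMA 3.1.** *Suppose rational matrices $X_n$ of bounded degree converge pointwise on a nonempty open set. Then a subsequence converges to a rational matrix $X$, locally uniformly outside a finite set. Along it, a disc centered at a pole of $X$ of multiplicity $\ell$ eventually contains at least $\ell$ poles of $X_n$.*

*Proof.* Write $X_n=N_n/d_n$ with polynomials of bounded degree and $d_n$ scalar. Normalize the joint coefficient vector and pass to a limit $(N,d)\ne0$. Pointwise convergence excludes $d=0$, so we may take $X=N/d$. The number of poles inside a circle is the rank of a sufficiently large block Hankel matrix of the moments $\oint z^lX(z)\,dz$. Rank is lower semicontinuous. □

Program (3.1) has a solution. Indeed, $1/(1+x^2)$ is feasible. The functions $h$ of a minimizing sequence have a weak limit point in $H^2$. This limit satisfies the constraint, and it has degree at most $k$ by Lemma 3.1.

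Until the end of Section 5, $r=p/q$ is any local minimizer of (3.1) in the uniform norm, written in lowest terms with $q$ monic. A bar on a rational function conjugates its coefficients. Factor $q=S\bar S$, where $S$ is monic with zeros in the lower half-plane.

**LEMMA 3.2.** *We have $\deg q=2k$. There are real points $x_0<\dots<x_k$, weights $\mu_l>0$ and a constant $c\ne0$ such that, with $P=\prod_l(x-x_l)$ and $W=c\bar S^2/(SP)$,*

$$U:=r+x^2-1=\frac{P^2}{q},\qquad r=-W-\bar W,\qquad \operatorname{Res}_{x_l}W=\frac{i\mu_l}{2\pi}.\tag{3.3}$$

*Moreover, $\int r^2=\frac45\sum_l\mu_l$.*

*Proof.* 1) Let $\deg q=2k'$, so that $1\le k'\le k$. Since $U\ge0$ has a monic numerator of degree $2k'+2$, it has at most $k'+1$ distinct real zeros $x_l$.

Let $\mathcal T$ be the real space of functions $p_0/q^2$ with $\deg p_0<4k'$. By coprimeness, every $\phi\in\mathcal T$ is the derivative at $\epsilon=0$ of a curve $(p+\epsilon p_1)/(q+\epsilon q_1)$ with $\deg p_1,\deg q_1<2k'$. The derivative exists both uniformly and in $L^2$.

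If all $\phi(x_l)>0$, the curve is feasible for small $\epsilon>0$, so $\int r\phi\ge0$. Adding small multiples of $1/q^2$ extends this conclusion to $\phi(x_l)\ge0$. Farkas' lemma gives weights $\mu_l\ge0$ with

$$\int r\phi\,dx=\sum_l\mu_l\phi(x_l),\qquad\phi\in\mathcal T.\tag{3.4}$$

They are unique, since elements of $\mathcal T$ take arbitrary values at the $x_l$.

2) For $\operatorname{Im}z>0$ put

$$W(z)=\frac{i}{2\pi}\left(\int\frac{r(x)\,dx}{x-z}-\sum_l\frac{\mu_l}{x_l-z}\right).$$

This is a strictly proper rational function with denominator $SP$, where for now $P$ includes only the points with $\mu_l>0$. It satisfies the last two identities in (3.3).

If $k'<k$, step 1 also applies to the span of $\mathcal T$ and the real and imaginary parts of $1/(x-z)$, for any fixed $z$. By uniqueness the weights do not change. Hence $W\equiv0$ and $r=0$, which is infeasible. So $k'=k$.

3) By (3.4), $W$ vanishes to order at least $2\ell$ at a zero of $\bar S$ of order $\ell$. This is the analogue of the conditions in [12]. The numerator of $W$ is therefore a nonzero multiple of $\bar S^2$ of degree less than $k+\deg P\le2k+1$. Hence $\deg P=k+1$, $W=c\bar S^2/(SP)$ and $U=P^2/q$.

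4) At $x_l$ we have $r=1-x_l^2$ and $r'=-2x_l$. Taking $\phi=r$ and $\phi=xr'$ in (3.4) gives $\int r^2=\sum\mu_l(1-x_l^2)$ and $\int r^2=4\sum\mu_lx_l^2$. The last assertion follows. □

## 4. An elliptic curve

### 4.1. The elliptic logarithm

Put $t=x^2-1$ and $\lambda=|c|^2>0$. Lemma 3.2 gives three rational functions with quadratic sum and constant product:

$$U+W+\bar W=t,\qquad UW\bar W=\lambda.\tag{4.1}$$

Hence the real rational functions $\xi=W\bar W=\lambda q/P^2$ and $y=i\xi(W-\bar W)$ satisfy

$$y^2=\Pi(\xi,t):=4\xi^3-(t\xi-\lambda)^2.\tag{4.2}$$

Their only poles are the $x_l$, where

$$\xi\sim\Big(\frac{\mu_l}{2\pi(x-x_l)}\Big)^2,\qquad y\sim-2\Big(\frac{\mu_l}{2\pi(x-x_l)}\Big)^3.\tag{4.3}$$

At infinity, $\xi=O(x^{-2})$ and $y=O(x^{-3})$.

In the variable $\xi-t^2/12$, equation (4.2) is a Weierstrass cubic with

$$g_2=\frac{t^4}{12}-2\lambda t,\qquad g_3=\frac{t^6}{216}-\frac{\lambda t^3}6+\lambda^2,\qquad g_2^3-27g_3^2=\lambda^3\Delta,$$

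where $\Delta=t^3-27\lambda$. When $\Delta=0$ the cubic has a node, and

$$\Pi=4(\xi-t^2/9)^2(\xi-t^2/36).\tag{4.4}$$

Let $t_*=3\lambda^{1/3}$ and $x_*=\sqrt{1+t_*}$. For real $t$, the smallest real zero $e(t)$ of $\Pi$ is simple, and it is analytic in $t$. For $t<t_*$ it is the only real zero. For $t>t_*$ there are three zeros $e<e_2<e_1$, and the real cubic consists of an oval over $[e,e_2]$ and a branch over $[e_1,\infty]$.

**LEMMA 4.1.** *The point $(\xi(x),y(x))$ is not a node for any $x\in\mathbb C$. For real $|x|>x_*$ it lies on the oval. All the $x_l$ lie in $(-x_*,x_*)$.*

*Proof.* At a node we would have $U=W=\bar W=t/3$. Differentiating (4.1) then gives $2x=U'+W'+\bar W'=0$. But $\Delta=-1-27\lambda\ne0$ at $x=0$.

Since $\xi\to0$ and $e_1\ge t^2/12$, the point is on the oval for large real $|x|$. By continuity this holds for all $|x|>x_*$. In particular $\xi$ stays bounded as $|x|\downarrow x_*$. □

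The Weierstrass functions $\wp,\zeta$ are jointly meromorphic in their argument and in $g_2,g_3$. The pair $(\wp,\wp')$ parametrizes the smooth part of the projective cubic locally biholomorphically, also in the nodal case. By Lemma 4.1, near every $x\in\mathbb C$ there is thus a holomorphic function $u(x)$ with

$$\xi=\wp(u)+t^2/12,\qquad y=\wp'(u).$$

It is determined up to a period. Near $x_l$ we choose $u(x_l)=0$, so that $u'(x_l)=2\pi/\mu_l$ by (4.3). Put $v=\zeta(u)-t^2u/12$.

A dot denotes $d/dt=(2x)^{-1}d/dx$. Define the real rational functions

$$N=-18\xi^2+\tfrac52t^2\xi-\tfrac32\lambda t,\qquad R=\frac{N+\Delta\dot\xi}{y},$$

and the Picard–Fuchs operator $\mathcal Lu=\frac{d}{dt}(\Delta\dot u)+tu$.

**LEMMA 4.2.** *We have*

$$R=\Delta\dot u+t^2u+9v,\tag{4.5}$$

$$\mathcal Lu=\psi:=\dot R+\frac{(9\xi-t^2)R+\frac{81}2y}{\Delta}.\tag{4.6}$$

*Every period is annihilated by $\mathcal L$, and $R=O(x)$ at infinity.*

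*Proof.* 1) Regard $\xi,t$ for a moment as independent, with $y=\sqrt\Pi$. Expanding shows that

$$\Delta\xi(t\xi-\lambda)=(\tfrac32t^2-27\xi)\Pi-\tfrac12N\,\partial_\xi\Pi.$$

This is the first of the following identities. The second follows from the first on multiplication by $\xi$.

$$\Delta\,\partial_t\frac1y=\frac{9\xi-t^2}y+\partial_\xi\frac Ny,\qquad \Delta\,\partial_t\frac\xi y=\frac{t^2\xi-3\lambda t}y+\partial_\xi\Big(\frac{\xi N}y+\frac92y\Big).$$

Now $2u$ and $2v$ are the integrals of $d\xi/y$ and $-\xi\,d\xi/y$ along one path from $(\xi,-y)$ to $(\xi,y)$. Differentiating these integrals gives

$$\Delta\dot u=R-t^2u-9v,\qquad\Delta\dot v=3\lambda tu+t^2v-\xi R-\tfrac92y.$$

Differentiate the first equation and substitute both to obtain (4.6). A period is a difference of two determinations of $u$, so $\mathcal L$ annihilates it.

2) For large real $x$ let $\varphi=\arg W$. Then $\varphi'=3\operatorname{Im}(\bar S'/\bar S)=O(x^{-2})$. Differentiating $\lambda/\xi+2\sqrt\xi\cos\varphi=t$ gives $(3U-t)\dot\xi=2y\dot\varphi-2\xi$. Together with the polynomial identity $(3\lambda-t\xi)N-2\Delta\xi^2=\frac92t\,\Pi$, this yields

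$$(3U-t)R=2\Delta\dot\varphi-9t\operatorname{Im}W=O(x^3).$$

Since $3U-t\sim2x^2$, we get $R=O(x)$. □

### 4.2. Two residue identities

Define

$$\rho=\lim_{x\to\infty}R(x)/x,\qquad\alpha=-\operatorname{Res}_{x=0}(\Delta\dot u),\qquad d=4k+3.$$

By (4.5), the principal parts of $R$ come from $\Delta\dot u$ at $0$ and from $9v$ at the $x_l$. Thus

$$R=\rho x+\rho_0-\frac\alpha x+\frac9{2\pi}\sum_l\frac{\mu_l}{x-x_l}\tag{4.7}$$

for a constant $\rho_0$. This also holds if some $x_l=0$. The constants $\alpha,\rho$ are real.

**LEMMA 4.3.** *We have*

$$2x\psi=\frac\alpha{x^2}-\rho,\qquad\int r^2=\frac{16\pi}{135}(\alpha-\rho),\qquad\alpha^2=\frac94\,d\,(1+27\lambda).\tag{4.8}$$

*Proof.* 1) The rational function $\psi=\mathcal Lu$ has no finite pole other than $0$. Splitting $u$ into even and odd parts shows that its principal part there is $\alpha/(2x^3)+\mathrm{const}/x$. Let $\rho_1=-\alpha+\frac9{2\pi}\sum\mu_l$. At infinity, (4.6) and (4.7) give

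$$\psi=-\frac\rho{2x}-\frac{\rho_0}{x^2}-\frac{\rho+\frac32\rho_1}{x^3}+O(x^{-4}).$$

Comparison proves the first formula, and also $\alpha/2=-\rho-\frac32\rho_1$. Hence $\sum\mu_l=\frac{4\pi}{27}(\alpha-\rho)$, and Lemma 3.2 gives the second formula.

2) Consider the rational differential

$$\Theta=\Big(R^2-81\xi+\frac94t^2\Big)\frac{dt}\Delta.$$

The six zeros of $\Delta$ in the $x$-plane are simple, and $R,\xi,y,\psi$ are holomorphic at them. There (4.6) gives $(9\xi-t^2)R=-\frac{81}2y$. Squaring, and using (4.4) and $\xi\ne t^2/9$, we find $R^2=81\xi-\frac94t^2$. So $\Theta$ is regular at these points.

Near $x_l$ we have $R=\Delta\dot u+9/u+O(u)$ and $\xi=u^{-2}+O(1)$. Therefore

$$\Theta=18\,\frac{du}u+\Delta\dot u^2\,dt+\text{a holomorphic differential}.$$

The first term contributes the residue $18$ at each $x_l$. At $0$, whether or not it is one of the $x_l$, the term $\Delta\dot u^2dt$ contributes $-2\alpha^2/(1+27\lambda)$. There are no other finite poles, and $\Theta\sim\frac92dx/x$ at infinity. The residue theorem gives

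$$18(k+1)-\frac{2\alpha^2}{1+27\lambda}=\frac92,$$

which is the third formula. □

## 5. Solution of the model program

We have one equation for the three unknowns $\lambda,\alpha,\rho$. Following $u$ along the real axis will give two more.

### 5.1. A period relation

For $t>t_*$ the equation $\mathcal L\varpi=0$ has the solution

$$\varpi(t)=\sum_{n\ge0}\frac{(3n)!}{n!^3}\frac{\lambda^n}{t^{3n+1}}=\frac1t\,{}_2F_1\Big(\frac13,\frac23;1;\frac{t_*^3}{t^3}\Big).$$

For $z>t_*$ put $\Phi(z)=\int_{\mathbb R}\varpi(x^2+z)\,dx$. Continue both functions to the left through a thin strip above the real axis.

For $z$ near $-1$ we then have $\Phi(z)=\int_\Gamma\varpi(x^2+z)\,dx$. Here $\Gamma$ is the real axis with small indentations below $-x_*$ and above $0$ and $x_*$. Integration by parts gives

$$\int_\Gamma\varpi(x^2-1)\,\frac{dx}{x^2}=2\Phi'(-1).\tag{5.1}$$

**LEMMA 5.1.** $\ 2\alpha\Phi'(-1)-\rho\Phi(-1)=9i(k+1)$.

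*Proof.* Write $[\phi_1,\phi_2]=\Delta(\phi_1\dot\phi_2-\dot\phi_1\phi_2)$. Its $t$-derivative is $\phi_1\mathcal L\phi_2-\phi_2\mathcal L\phi_1$.

1) For $t>t_*$ the period lattice is generated by $\Omega_1$ and $i\Omega_2$, where

$$\Omega_1=2\int_e^{e_2}\frac{d\xi}{\sqrt\Pi},\qquad\Omega_2=2\int_{-\infty}^e\frac{d\xi}{\sqrt{-\Pi}}.$$

As $t\to\infty$ we have $e,e_2\to0$ and $e_1\sim t^2/4$, so $t\Omega_1\to2\pi$. Solutions independent of $\varpi$ have size $t^{-1}\log t$. Hence $\Omega_1=2\pi\varpi$.

The function $\Omega_2$ is analytic on the whole real axis, and (4.4) gives $\Omega_2(t_*)=2\sqrt3\,\pi/t_*$. The exponents of $\mathcal L$ at $t_*$ are $0,0$, and ${}_2F_1(\frac13,\frac23;1;z)\sim-\frac{\sqrt3}{2\pi}\log(1-z)$ as $z\uparrow1$. Thus near $t_*$,

$$2\pi\varpi=-\frac{\Omega_2}{2\pi}\log(t-t_*)+\text{a real analytic function}.$$

Letting $t\downarrow t_*$ shows that the constant $[\varpi,\Omega_2]$ equals $9$.

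Passing above $t_*$ gives $2\pi\operatorname{Im}\varpi=-\Omega_2/2$ for $t<t_*$. The lattice is still generated by $2\pi\varpi$ and $i\Omega_2$. Its least positive real element is therefore

$$\Omega:=2\int_e^\infty\frac{d\xi}{\sqrt\Pi}=4\pi\varpi+i\Omega_2,\qquad\text{and so}\qquad[\varpi,\Omega]=9i.$$

2) For real $x$ other than the $x_l$, put

$$u_*(x)=\operatorname{sign}y(x)\int_{e(t)}^{\xi(x)}\frac{d\xi}{\sqrt{\Pi(\xi,t)}}.$$

This is the integral of $d\xi/y$ along a real arc starting at $(e,0)$. At $\pm x_*$ the arc avoids the node, by Lemma 4.1. Apart from finitely many jumps, $u_*$ is analytic and differs from a determination of $u$ by the half-period $i\Omega_2/2$. Hence $\mathcal Lu_*=\psi$.

There are two kinds of jumps. When $|x|>x_*$ and $\xi=e_2$, the function may jump by $\pm2\pi\varpi$, which leaves $[\varpi,u_*]$ unchanged. At each $x_l$, formula (4.3) and $\mu_l>0$ show that $y$ passes from $+\infty$ to $-\infty$. There $u_*$ jumps by the period $-\Omega$, so $[\varpi,u_*]$ jumps by $-9i$. If $x_l=0$, this refers to the difference of the two meromorphic germs.

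3) Between jumps, (4.8) gives

$$d[\varpi,u_*]=\varpi\,(\alpha x^{-2}-\rho)\,dx.$$

This is integrable at $\pm\infty$, so the bracket has limits there. Both are zero. Indeed, the bracket equals $\Delta\varpi^2\frac d{dt}(u_*/\varpi)$ and $\Delta\varpi^2\sim t$. A nonzero limit would make $u_*/\varpi$ unbounded, whereas $|u_*|\le\pi\varpi$ on the oval.

Integrating along $\Gamma$ now gives $\int_\Gamma\varpi\,(\alpha x^{-2}-\rho)\,dx=9i(k+1)$. Apply (5.1). □

### 5.2. Modular parametrization

Let $E_2,E_4,E_6$ be the Eisenstein series with constant term $1$, and let $\eta$ be Dedekind's function. We use the following classical facts [16]:

$$j=\frac{E_4^3}{\eta^{24}},\qquad1-\frac{1728}j=\frac{E_6^2}{E_4^3},\qquad\frac{d\log j}{d\tau}=-2\pi i\frac{E_6}{E_4},\qquad\frac{d\log\eta}{d\tau}=\frac{\pi i}{12}E_2,\tag{5.2}$$

$$\eta(\tau+1)^4=e^{\pi i/3}\eta(\tau)^4,\qquad\eta(-1/\tau)^4=-\tau^2\eta(\tau)^4.\tag{5.3}$$

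The formulas of Fricke and Clausen give, for large $\operatorname{Im}\tau$,

$$\sum_{n\ge0}\frac{(6n)!}{(3n)!\,n!^3}\,j(\tau)^{-n}=E_4(\tau)^{1/2};\tag{5.4}$$

see [10, 16]. On the ray $\tau=(-1+iY)/2$, $Y>\sqrt3$, the function $E_2$ is real and $E_4,E_6$ are positive.

**LEMMA 5.2.** *For $z<0$ let $\sigma=(-1+iY)/2$, $Y>\sqrt3$, be the point with $j(\sigma)=64z^3/\lambda$. Then*

$$\Phi(z)=i\sigma^2\Phi_0(z),\qquad\Phi_0(z)=2\pi\lambda^{-1/6}|\eta(\sigma)|^4=\pi|z|^{-1/2}E_4(\sigma)^{1/2}.$$

*Proof.* For large positive $z$, termwise integration gives

$$\Phi(z)=\pi z^{-1/2}\sum_{n\ge0}\frac{(6n)!}{(3n)!\,n!^3}\Big(\frac\lambda{64z^3}\Big)^n.$$

Write $z=\frac14\lambda^{1/3}E_4(\tau)/\eta(\tau)^8$ with $\tau$ on the imaginary axis. Then $j(\tau)=64z^3/\lambda$, and (5.4) becomes $\Phi=2\pi\lambda^{-1/6}\eta(\tau)^4$.

We continue this identity in $z$. The triangle $-\frac12<\operatorname{Re}\tau<0$, $|\tau|>1$ corresponds to the sector $0<\arg z<\pi/3$. So as $z$ decreases to $0$, passing above $t_*$, the point $\tau$ descends to $i$ and then follows the unit circle to $e^{2\pi i/3}$. The function $E_4/\eta^8$ is real on that circle and has a simple zero at $e^{2\pi i/3}$. For $z<0$ the point $\tau$ therefore continues along the circle towards $-1$.

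On this last arc, $\tau=-1-1/\sigma$ with $\sigma$ as in the statement. The product formula for $\eta$ gives $\eta(\sigma)^4=e^{-\pi i/6}|\eta(\sigma)|^4$. Now (5.3) yields $\eta(\tau)^4=i\sigma^2|\eta(\sigma)|^4$. □

Put $\tau_k=(-1+i\sqrt d)/2$, where $d=4k+3$, and define

$$s_2=\frac{E_4}{E_6}\Big(E_2-\frac3{\pi\operatorname{Im}\tau}\Big),\qquad\boxed{\ \theta_k=\frac{\pi\sqrt d}6\,\big(1-s_2(\tau_k)\big)\sqrt{1-\frac{1728}{j(\tau_k)}}\ }\tag{5.5}$$

**THEOREM 5.3.** *For every $k\ge1$, program (3.1) has exactly one local minimizer $r_k$ in the uniform norm. It is the global minimizer, it is even, and it touches $1-x^2$ at exactly $k+1$ points. For this function*

$$\lambda=-\frac{64}{j(\tau_k)},\qquad\int r_k^2=\frac{16}{15}\,\theta_k.$$

*The numbers $\theta_k$ decrease strictly to $1$, and*

$$\theta_k=1+120\,(\pi\sqrt d+1)\,e^{-\pi\sqrt d}+O\big(\sqrt d\,e^{-2\pi\sqrt d}\big).\tag{5.6}$$

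*Proof.* 1) Evaluate everything at $z=-1$, with primes denoting $z$-derivatives. Then $j(\sigma)=-64/\lambda$, and (5.2) gives

$$\frac{E_6}{E_4^{3/2}}=\sqrt{1+27\lambda},\qquad\sigma'=\frac{3E_4}{2\pi iE_6},\qquad\frac{\Phi_0'}{\Phi_0}=\frac{E_2E_4}{2E_6}.$$

By (4.8), $4\alpha\Phi_0\sigma'=-6i\alpha/\sqrt{1+27\lambda}=-9i\sqrt d\,\operatorname{sign}\alpha$. Introduce the real number $\nu=2\alpha\Phi_0'-\rho\Phi_0$. Substituting Lemma 5.2 into Lemma 5.1 and dividing by $i\sigma$, we obtain

$$\nu\sigma-\frac{9(k+1)}\sigma=9i\sqrt d\,\operatorname{sign}\alpha.$$

The real part gives $\nu=9(k+1)/|\sigma|^2=9(1+d)/(1+Y^2)$. The imaginary part then gives $\nu Y=9\sqrt d\,\operatorname{sign}\alpha$. Hence $\alpha>0$ and

$$\frac Y{1+Y^2}=\frac{\sqrt d}{1+d}.$$

Since $Y>1$, we conclude that $Y=\sqrt d$. Thus $\sigma=\tau_k$ and $\nu=9$.

2) It follows that, at $\tau_k$,

$$\alpha=\frac{3\sqrt d}2\frac{E_6}{E_4^{3/2}},\qquad\rho=\alpha\frac{E_2E_4}{E_6}-\frac9{\pi E_4^{1/2}}=\alpha s_2.$$

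The second formula in (4.8) now reads $\int r^2=\frac{16}{15}\theta_k$.

3) We have shown that $k$ determines $\lambda,\alpha,\rho$, and hence $\psi$. Let $u_+$ be the analytic continuation of $u_*$ from $x_*$ to the right. The bracket $[\varpi,u_+]$ vanishes at infinity, and $[\Omega_2,u_+]$ vanishes at $t_*$. Since $[\varpi,\Omega_2]=9$,

$$9u_+=-\Omega_2\int_t^\infty\varpi\psi\,dt-\varpi\int_{t_*}^t\Omega_2\psi\,dt,\qquad r=\frac\lambda{\wp(u_++i\Omega_2/2)+t^2/12}-t.\tag{5.7}$$

This determines the rational function $r$. As $r(-x)$ is also a local minimizer, $r$ is even.

4) Strict decrease holds because $r_{k+1}\notin\mathcal R_k$, by Lemma 3.2. Finally,

$$\theta_k=E_4^{-1/2}+\frac{\pi\sqrt d}6\,\frac{E_6-E_2E_4}{E_4^{3/2}}.$$

The first Fourier coefficients of $E_2,E_4,E_6$ are $-24,\,240,\,-504$, and $e^{2\pi i\tau_k}=-e^{-\pi\sqrt d}$. This gives (5.6). □

REMARK. The identity of the Chudnovskys [4], in the form [10, Theorem 0.1], states that at $\tau_k$

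$$1=\pi\sqrt d\,\sqrt{1-\frac{1728}j}\ \sum_{n\ge0}\Big(\frac{1-s_2}6+n\Big)\frac{(6n)!}{(3n)!\,n!^3}\,j^{-n}.$$

Thus $\theta_k$ is exactly the term $n=0$. Since $j(\tau_k)$ and $s_2(\tau_k)$ are algebraic [7, 16], so is $\theta_k/\pi$. □

## 6. The optimal cost at each order

We return to the plant and assume (A1)–(A3). Let $h_k$ be the stable, strictly proper filter of degree $k$ with $\operatorname{Re}h_k(ix)=r_k(x)$. Its coefficients are real, because $r_k$ is even.

For $\omega$ near $\omega_0$, define $a(\omega),b(\omega)$ like $a,b$, using smoothly varying singular vectors of $T_\infty(K_2,i\omega)$.

**LEMMA 6.1.** *For $k\ge1$ we have $f_{n_x+mk}(\gamma_2-\delta)\le f(K_2)+(\kappa\theta_k+o(1))\delta^{5/2}$.*

*Proof.* Take

$$Q(s)=-\delta\,h_k\Big(\frac{s-i\omega_0}\varepsilon\Big)M-\delta\,h_k\Big(\frac{s+i\omega_0}\varepsilon\Big)\bar M,\tag{6.1}$$

omitting the second term if $\omega_0=0$. This $Q$ is real and stable. Its degree is $mk$, since $M$ has rank one. After rescaling the frequency, the two terms are $L^2$ functions translated apart by $2\omega_0/\varepsilon$, so they are asymptotically orthogonal. By (3.2),

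$$\|Q\|_2^2=(1+o(1))\frac{m\,\delta^2\varepsilon}{\pi|a|^2|b|^2}\int r_k^2=(\kappa\theta_k+o(1))\delta^{5/2}.$$

We have $\|G_{12}QG_{21}\|_\infty\le C_0\delta$ for some $C_0$. Fix $X$ with $X^2/2>C_0+1$. For small $\delta$, (A2) gives $g(\omega)\le\gamma_2-X^2\delta/2$ whenever $\omega\ge0$ and $|\omega-\omega_0|\ge X\varepsilon$. The constraint holds at these frequencies.

For $\omega=\omega_0+\varepsilon x$ with $|x|\le X$, perturbation of the simple singular value shows that the new gain is

$$g(\omega)+\operatorname{Re}\,a(\omega)^HQ(i\omega)b(\omega)+O(\delta^2)=\gamma_2-\delta\big(x^2+r_k(x)\big)+o(\delta),\tag{6.2}$$

uniformly in $x$. Hence $\|T_\infty(K)\|_\infty\le\gamma_2-\delta+o(\delta)$. For fixed $\chi>1$, the same construction with $\chi\delta$ in place of $\delta$ is feasible for small $\delta$. Let $\chi\downarrow1$. □

**LEMMA 6.2.** *Let $\delta\to0$ along a sequence. Let $K_\delta$ be feasible at level $\gamma_2-\delta$, with parameters satisfying $\|Q_\delta\|_2^2=O(\delta^{5/2})$. Then a subsequence of*

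$$\hat Q_\delta(z)=\delta^{-1}Q_\delta(i\omega_0+\varepsilon z)$$

*has a weak limit $\hat Q$ in $H^2$. Put $h=-a^H\hat Qb$ and $r(x)=\operatorname{Re}h(ix)$. Then $r\ge1-x^2$ almost everywhere, and along the subsequence*

$$\liminf\delta^{-5/2}\|Q_\delta\|_2^2\ge\frac{15}{16}\kappa\int r^2,\tag{6.3}$$

*with equality only if $\hat Q=-hM$. If all $K_\delta$ have order at most $n$, then $h$ is rational and $n_x+m\deg h\le n$.*

*Proof.* 1) In the Frobenius norm, $\|Q_\delta\|_2^2=\frac{\delta^2\varepsilon}{2\pi}\int|\hat Q_\delta(ix)|^2dx$. So $\hat Q_\delta$ is bounded in $H^2$. A subsequence converges weakly, and hence pointwise for $\operatorname{Re}z>0$.

If $m=2$, the bands $|\omega\mp\omega_0|\le X\varepsilon$ are eventually disjoint, and they carry equal energy because $Q_\delta$ is real. Apply weak lower semicontinuity on $[-X,X]$ and let $X\to\infty$. For either value of $m$,

$$\liminf\delta^{-5/2}\|Q_\delta\|_2^2\ge\frac m{2\pi\sqrt\beta}\int|\hat Q(ix)|^2dx.$$

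We have $|h|\le|a||b||\hat Q|$, with equality only if $\hat Q=-hM$. With (3.2), this proves (6.3) and its equality case.

2) Testing the constraint on the singular vectors gives

$$g(\omega)+\operatorname{Re}\,a(\omega)^HQ_\delta(i\omega)b(\omega)\le\gamma_2-\delta.\tag{6.4}$$

Put $\omega=\omega_0+\varepsilon x$, subtract $\gamma_2$ and divide by $\delta$. Weak limits on bounded intervals give $r\ge1-x^2$.

3) Suppose the orders are at most $n$. By (2.1), for $\operatorname{Re}z>0$,

$$\delta^{-1}(K_\delta-K_2)(i\omega_0+\varepsilon z)\to J_{12}(i\omega_0)\,\hat Q(z)\,J_{21}(i\omega_0).$$

Both constant factors are invertible. By Lemma 3.1, $\hat Q$ is rational, and along a further subsequence $K_\delta$ has at least $\deg\hat Q\ge\deg h$ poles tending to $i\omega_0$. Their conjugates are poles as well.

Also $Q_\delta\to0$ in $H^2$, so $K_\delta\to K_2$ on an open set. By Lemma 3.1 and (A3), $K_\delta$ has $n_x$ further poles near those of $K_2$. Hence $n\ge n_x+m\deg h$. □

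**THEOREM 6.3.** *Assume (A1)–(A3), and let $\delta\downarrow0$.*

*1) Fix $n\ge n_x+m$ and put $k=\lfloor(n-n_x)/m\rfloor$. With $\kappa$ and $\theta_k$ given by (2.3) and (5.5),*

$$f_n(\gamma_2-\delta)=f(K_2)+\kappa\,\theta_k\,\delta^{5/2}+o(\delta^{5/2}).$$

*2) For unrestricted order, $f_\infty(\gamma_2-\delta)=f(K_2)+\kappa\,\delta^{5/2}+o(\delta^{5/2})$.*

*3) If $n_x\le n<n_x+m$, there is $c_0>0$ with $f_n(\gamma_2-\delta)\ge f(K_2)+c_0\delta^2$ for all small $\delta$.*

*4) In case 1), let $K_\delta$ be feasible controllers of order at most $n$ whose cost is within $o(\delta^{5/2})$ of the optimum. Then $\hat Q_\delta(z)\to-h_k(z)M$ for $\operatorname{Re}z>0$. For each pole $z_0$ of $h_k$, the closed loop has a pole at $i\omega_0+\varepsilon(z_0+o(1))$.*

*Proof.* a) The upper bound in 1) is Lemma 6.1. For the lower bound, apply Lemma 6.2 to nearly optimal controllers along any sequence $\delta\to0$. The limit $r$ is feasible in (3.1), so $\int r^2\ge\frac{16}{15}\theta_k$ by Theorem 5.3.

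b) For unrestricted order, the upper bound follows from $\theta_k\to1$. The lower bound follows from (6.3) and $\int r^2\ge\int_{-1}^1(1-x^2)^2dx=\frac{16}{15}$.

c) If 3) fails, there is a feasible sequence with $\|Q_\delta\|_2=o(\delta)$. Then $(K_\delta-K_2)/\delta\to0$ on an open set. By Lemma 3.1, along a subsequence $K_\delta$ has $n_x$ poles near those of $K_2$. Since $K_\delta$ is real and $n<n_x+m$, it has no pole in some fixed disc about $i\omega_0$.

Lemma 3.1 and the maximum principle now give $(K_\delta-K_2)(i\omega_0)=o(\delta)$. Inverting (2.1) yields $Q_\delta(i\omega_0)=o(\delta)$. This contradicts (6.4) at $\omega_0$.

d) In 4), every weak limit gives equality in (6.3) and a minimizer of (3.1). By uniqueness it is $-h_kM$, so the whole family converges. Consequently

$$\delta^{-1}u_0^H\big(T_\infty(K_\delta)-T_\infty(K_2)\big)(i\omega_0+\varepsilon z)\,v_0\to-h_k(z).$$

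Lemma 3.1 gives the assertion on poles. □

REMARK. Stability is treated as a hidden constraint in [1, Section 7.4]. Part 4) shows that for $n\ge n_x+m$ the optimal path leaves every compact subset of the stabilizing realizations as $\gamma\uparrow\gamma_2$, even though its closed loops converge in H₂ to that of $K_2$. Also, by (6.2), the correction (6.1) splits the original peak into $k+1$ peaks whose heights agree up to $o(\delta)$. □

## 7. Examples

### 7.1. The first filters

The first two optimal filters are

$$h_1(z)=\frac{16}{5\sqrt{15}\,z+15},\qquad h_2(z)=\frac{2\sqrt2\,z+7}{8z^2+8\sqrt2\,z+7}.$$

They are feasible because

$$r_1+x^2-1=\frac{(x^2-\frac15)^2}{x^2+\frac35},\qquad r_2+x^2-1=\frac{x^2(x^2-\frac38)^2}{x^4+\frac14x^2+\frac{49}{64}}.$$

Direct integration gives $\int r_1^2=128\pi/(75\sqrt{15})$ and $\int r_2^2=\pi/(2\sqrt2)$. These are the optimal values in Theorem 5.3, since $s_2(\tau_1)=5/21$ and $s_2(\tau_2)=32/77$. Table 7.1 uses the known values of $j$ and $s_2$; see [10].

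| $k$ | $d$ | $j(\tau_k)$ | $\theta_k$ | $\theta_k-1$ |
|---|---|---|---|---|
| 1 | 7 | $-15^3$ | $8\pi/(5\sqrt{15})$ | $0.298$ |
| 2 | 11 | $-32^3$ | $15\pi/(32\sqrt2)$ | $0.0413$ |
| 4 | 19 | $-96^3$ | $25\pi/(32\sqrt6)$ | $0.00199$ |
| 40 | 163 | $-640320^3$ | $13591409\pi/(426880\sqrt{10005})$ | $1.9\cdot10^{-14}$ |

TABLE 7.1. *Limiting ratio of the cost increase with $k$ additional modes to that with unrestricted order. The last column is rounded.*

### 7.2. An integrator

Let $\dot x=w_\infty+w_{2,1}+u$, $y=x+w_{2,2}$, $z_2=(x,u)$ and $z_\infty=x$. Then

$$K_2=-\frac1{s+2},\qquad f(K_2)=2,\qquad T_\infty(K_2)=\frac{s+2}{(s+1)^2},\qquad G_{12}=G_{21}=\frac1{s+1}.$$

Hypotheses (A1)–(A3) hold with $\gamma_2=2$, $\omega_0=0$, $\beta=7/4$ and $a=b=1$. The limit of $\delta^{-5/2}(f_n(2-\delta)-2)$ is

$$+\infty,\qquad\frac{256}{75\sqrt{105}},\qquad\frac1{\sqrt{14}},\qquad\frac{32}{15\pi\sqrt7}$$

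for $n=1,2,3,\infty$, respectively.

## 8. Conclusion

Under (A1)–(A3), and with at least one mode beyond the plant order, the globally optimal mixed controller leaves the H₂ optimum through a filter that depends only on the number of additional modes. The plant fixes the frequency, width and direction of this filter. Its shape is given by (5.7), and its cost by modular functions at a point of discriminant $-(4k+3)$.

The solution of the model program is exact. The control result is asymptotic at fixed order and concerns unstructured controllers; it does not describe the path far from $\gamma_2$. Near $\gamma_2$, formula (6.1) gives a starting point for local methods such as [1] whose cost increase is globally optimal to leading order.
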